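\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\step}[1]{\par\noindent\textbf{\textit{Step #1}}:}
\allowdisplaybreaks

\begin{document}

\title{The Largest Saving from $k$ Nonlinear Decoders in Unicast Index Coding Is $k-2\sqrt{k}+O(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear codes need not achieve the broadcast rate of a unicast index coding (UIC) instance (Sharififar \textit{et al.}, 2021). We ask how many users must decode nonlinearly for a code to beat the linear rate, and how much each such user is worth. The encoder and the message length are arbitrary, and all but $k$ decoders are linear over the finite field of the code. We prove that the largest possible saving in rate, taken over all instances and all fields, lies between $k-2\sqrt{k}$ and $k-2\sqrt{k}+4$. The upper bound holds over every finite field. The lower bound comes from explicit, very large UIC instances. On these, a code over a large prime field, chosen with the instance, comes within any prescribed $\varepsilon$ of the broadcast rate and outperforms the vector linear codes over all finite fields. Four nonlinear decoders can already save nearly half a transmission, while a theorem of Yao and Jafar implies that three save nothing.
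\end{abstract}

\section{Introduction}
In the index coding problem of Birk and Kol \cite{BK}, a server holds $m$ messages and has a noiseless broadcast link to a group of users. Every user wants one message and already has some of the others. The broadcast rate is the least number of transmissions, measured in message lengths, that satisfies everybody. An instance is unicast (UIC) if each message is wanted by exactly one user, and groupcast (GIC) if requests may be repeated.

Lubetzky and Stav \cite{LS} showed that scalar linear codes can be far from optimal. Vector linear codes were shown to be insufficient for network coding in \cite{DFZ}, for the GIC problem in \cite{RSG,BKL}, and for the capacity region of the UIC problem in \cite{MCJ}. Sharififar, Sadeghi and Aboutorab \cite{SSA} then treated the UIC broadcast rate itself. They gave an instance with 36 users whose rate is attained by a binary nonlinear code and by no linear code. Examples in characteristic three followed in \cite{SSA3}. It is even undecidable whether a nonlinear code improves on the linear rate \cite[Appendix A]{Und}.

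The code of \cite{SSA} has a feature that these results do not address: most of its users never meet its nonlinearity. When its two subinstances are served by separate transmissions, sixteen of the decoders described there multiply symbols, and the other twenty only add them. Since a server can usually afford more computation than its receivers, it is natural to leave the encoder free and to count the nonlinear decoders.

\textbf{Question}: How few nonlinear decoders suffice to outperform linear coding, and how many transmissions can $k$ of them save?

The closest earlier result that we know is due to Bar-Yossef \textit{et al.} \cite{BBJK}. Their theorem on semi-linearly decodable codes shows that a scalar binary code with at most two nonlinear decoders is no shorter than the best scalar binary linear code. It is also easy to see that $k$ nonlinear decoders save at most $k$ transmissions, because their messages can be sent uncoded. We show that almost all of this trivial bound can be realized, and we determine the unavoidable loss up to an additive constant.

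Our tool is the linear computation broadcast (LCB) problem of Sun and Jafar \cite{SJ}, in which requests and side information are arbitrary linear functions of the data. Yao and Jafar proved that linear codes are optimal for three LCB users \cite{YJ3}. For many users, they obtained low rates on generic instances \cite{YJK} from the monomial alignment of Cadambe and Jafar \cite{CJ}. Those codes are linear over a subfield, so they do not separate linear from nonlinear coding. We use the same monomials over a prime field, with integer digits in place of the subfield, an idea taken from real interference alignment \cite{MOMK}. What remains is to bound all vector linear codes, to pass to a UIC instance without losing any of the gap, and to prove a matching converse.

\subsection{Summary of Contributions}
\begin{enumerate}[leftmargin=*]
\item We determine the largest saving from $k$ nonlinear decoders, over all instances and fields, to within four transmissions. It is positive exactly when $k\ge4$ (Section \ref{sec:main}).
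\item For $2\le c\le k-2$, we build a $k$-user LCB instance over a large prime field with rate at most $c+\varepsilon$ and linear rate at least $k-(k-1)/c$ (Section \ref{sec:lcb}).
\item We embed it in a UIC instance by adding only linearly decoding users. The whole gap survives, and it now holds against every finite field (Section \ref{sec:uic}).
\item We turn any code with $k$ nonlinear decoders into a linear code over the same field whose rate is larger by less than $k-2\sqrt{k}+4$ (Section \ref{sec:conv}).
\end{enumerate}

\section{System Model and Background}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $x_A=(x_i)_{i\in A}$. The symbols $\F$ and $\F_q$ denote finite fields. For linear maps $\xi,\eta$ on a space $W$, let $h(\xi)$ be the rank of $\xi$, and let $h(\xi|\eta)=h(\xi,\eta)-h(\eta)=\dim\xi(\ker\eta)$. These are the entropies for a uniform point of $W$, in field symbols, so the usual rules for entropy apply. We call $\xi$ a \emph{function of} $\eta$ if $h(\xi|\eta)=0$. It is then a linear function of $\eta$.

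\subsection{System Model}
An instance $\I$ has messages $x_1,\dots,x_m$ and $n$ users. User $j$ requests $x_{v(j)}$ and knows $x_{A_j}$, where $v(j)\notin A_j$. In a UIC instance, $n=m$ and $v(j)=j$.

\begin{defn}[$\beta_\I$: Broadcast Rate]
A $(t,r)$ code over $\F_q$ consists of an encoder $\phi:(\F_q^t)^m\to\F_q^r$ and decoders $\psi_j$ such that $\psi_j(\phi(x),x_{A_j})=x_{v(j)}$ for all $x$ and $j$. Its rate is $r/t$. The infimum of the rates of all codes is $\beta_\I$.
\end{defn}

\begin{defn}[$\beta^{(k)}_{\I,q}$: Rate with $k$ Nonlinear Decoders]
The infimum of the rates of the codes over $\F_q$ in which at most $k$ decoders fail to be $\F_q$-linear is $\beta^{(k)}_{\I,q}$. No condition is placed on the encoder or on $t$.
\end{defn}

\subsection{Linear Index Code}
\begin{defn}[$\lambda_{\I,q}$ and $\lambda_\I$: Linear Broadcast Rates]
The infimum of the rates of the codes with an $\F_q$-linear encoder is $\lambda_{\I,q}$, and $\lambda_\I=\inf_q\lambda_{\I,q}$.
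\end{defn}

Call a subspace $W\subseteq(\F_q^t)^m$ \emph{admissible} if, on $W$, each $x_{v(j)}$ is a function of $x_{A_j}$. A linear encoder can be decoded by all users exactly when its kernel is admissible. Hence
\begin{equation}\label{eq:kernel}
\lambda_{\I,q}=m-\sup_{t,W}\frac{\dim W}{t}.
\end{equation}
Extending the field preserves admissibility and dimension.

\subsection{Linear Computation Broadcast}
\begin{defn}[LCB Instance]
An LCB instance $\Lambda$ over $\F_q$ consists of a finite-dimensional space $\Gamma$ and subspaces $K_i\subseteq E_i\subseteq\Gamma$, $i\in[k]$. The data is a linear map $\omega:\Gamma\to\F_q^t$. User $i$ knows $\omega|_{K_i}$ and wants $\omega|_{E_i}$. Its \emph{demand} is $d_i=\dim E_i/K_i$. A $(t,r)$ code satisfies all users, for all $\omega$, with $r$ symbols of $\F_q$. The infimum of $r/t$ is $\beta_\Lambda$, and its infimum over linear encoders is $\lambda_\Lambda$.
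\end{defn}

A linear encoder is described by its kernel $W$, or dually by the space $L\subseteq\Gamma\otimes\F_q^t$ spanned by the transmitted linear forms. User $i$ can decode exactly when
\begin{equation}\label{eq:lcbW}
\omega\in W,\ \omega|_{K_i}=0\ \Longrightarrow\ \omega|_{E_i}=0,
\end{equation}
or equivalently when
\begin{equation}\label{eq:lcbL}
E_i\otimes\F_q^t\subseteq L+K_i\otimes\F_q^t.
\end{equation}
The rate is $\dim L/t=\dim\Gamma-\dim W/t$. Here one may replace $\F_q^t$ by $\F^t$, for an extension $\F$ of $\F_q$, and count dimensions over $\F$. This only multiplies the block length by $[\F:\F_q]$.

\begin{prop}[Yao and Jafar \cite{YJ3}]\label{prop:YJ}
Every LCB instance with at most three users, over any $\F_q$, has $\lambda_\Lambda=\beta_\Lambda$.
\end{prop}

\subsection{Graph Definitions}
A set of users of a UIC instance is \emph{acyclic} if it can be ordered so that no user in it knows the message of a later one. The largest size of an acyclic set is $\beta_{\mathrm{MAIS}(\I)}$.

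\begin{prop}[Bar-Yossef \textit{et al.} \cite{BBJK}]\label{prop:mais}
Every UIC instance has $\beta_\I\ge\beta_{\mathrm{MAIS}(\I)}$.
\end{prop}

\section{The Saving from $k$ Nonlinear Decoders}\label{sec:main}
\begin{defn}[$g(k)$: Largest Saving]
For $k\ge1$, let
\[
g(k)=\sup_{\I,q}\big(\lambda_\I-\beta^{(k)}_{\I,q}\big),
\]
where $\I$ ranges over UIC instances and $q$ over prime powers.
\end{defn}

\begin{thm}\label{thm:main}
For every $k\ge1$,
\[
k-2\sqrt{k}<g(k)<k-2\sqrt{k}+4 .
\]
Moreover, $g(1)=g(2)=g(3)=0$ and $g(4)\ge\frac12$.
\end{thm}

\begin{proof}
The following two facts are proved in later sections.
\begin{itemize}[leftmargin=*]
\item Theorem \ref{thm:constr} gives $g(k)\ge k-c-(k-1)/c$ for all integers $c$ with $2\le c\le k-2$.
\item Theorem \ref{thm:conv} gives $g(k)\le k+3-\lfloor2\sqrt{k+3}\rfloor$ for all $k$, and $g(k)\le0$ for $k\le3$.
\end{itemize}
The second fact implies the stated upper bound. The instance with one user shows that $g(k)\ge0$, which settles $k\le3$. For $k\ge4$, take $c=\lfloor\sqrt k\rfloor$. Then $2\le c\le k-2$, and
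\[
k-c-\frac{k-1}{c}=k-2\sqrt k+\frac{1-(\sqrt k-c)^2}{c}.
\]
The last fraction is positive. For $k=4$, the right side is $\frac12$.
\end{proof}

\subsection{Prerequisite Material for Theorems \ref{thm:constr} and \ref{thm:conv}}
The first lemma is the familiar fact that one hash of a message can serve several receivers.

\begin{lem}\label{lem:restrict}
Let $\xi:W\to\F^t$ and $\eta_1,\dots,\eta_n$ be linear maps on $W$, where $n\le|\F|$. If $h(\xi|\eta_j)\le\delta$ for all $j$, with $\delta$ an integer, then $W$ has a subspace of codimension at most $\delta$ on which $\xi$ is a function of each $\eta_j$.
\end{lem}

\begin{proof}
We may assume $\delta\le t$. Each $Z_j=\xi(\ker\eta_j)$ has dimension at most $\delta$. The space $\F^t$ is not a union of $|\F|$ proper subspaces. So, adding one vector at a time, we can build a subspace $Y$ of dimension $t-\delta$ with $Y\cap Z_j=0$ for all $j$. The subspace $\xi^{-1}(Y)$ has the required properties.
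\end{proof}

\begin{lem}[Rado \cite{Rado}]\label{lem:rado}
Subspaces $P_1,\dots,P_n$ of a vector space contain linearly independent vectors, one from each, if and only if $\dim\sum_{s\in H}P_s\ge|H|$ for all $H\subseteq[n]$.
\end{lem}

\section{The Computation Broadcast Instance $\Lambda$}\label{sec:lcb}
Fix integers $2\le c\le k-2$ and $\ell\ge2$, and a positive multiple $Q$ of $c$. Put $\nu=kc$ and $e=\ell^{\nu}$. By Bertrand's postulate, there is a prime $p$ with
\[
2Q^e<p<4Q^e .
\]
Take $\nu$ indeterminates $X_{i,j}$, $i\in[k]$, $j\in[c]$. Let $\Pi_\ell$ be the space of polynomials over $\F_p$ of degree less than $\ell$ in each indeterminate. Let $\theta\in\F_p^\nu$ have the coordinates $Q,Q^{\ell},\dots,Q^{\ell^{\nu-1}}$, in any order. By expansion in base $\ell$, the monomials of $\Pi_\ell$ can be listed as $\mu_0=1,\mu_1,\dots,\mu_{e-1}$ with $\mu_l(\theta)=Q^l$.

The instance $\Lambda$ over $\F_p$ is defined by
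\begin{equation}\label{eq:Lambda}
\left\{
\begin{aligned}
\Gamma&=(\Pi_{\ell+1})^c,\qquad f_i=(X_{i,1},\dots,X_{i,c}),\\
E_i&=\{uf_i:\ u\in\Pi_\ell\},\\
K_i&=\{uf_i:\ u\in\Pi_\ell,\ u(\theta)=0\}.
\end{aligned}\right.
\end{equation}
Thus $E_i=K_i\oplus\langle f_i\rangle$, and $\Gamma$ has dimension $d=c(\ell+1)^\nu$. The sum $E_1+\dots+E_c$ is direct, because $\det(X_{i,j})_{i,j\in[c]}\ne0$.

\begin{thm}\label{thm:lcb}
The instance \eqref{eq:Lambda} has $\lambda_\Lambda\ge k-(k-1)/c$. For any $\varepsilon>0$, it has $\beta_\Lambda\le c+\varepsilon$ once $\ell$ and $Q$ are large enough.
\end{thm}

The two claims follow from Propositions \ref{prop:lin} and \ref{prop:round}.

\begin{prop}\label{prop:lin}
$\lambda_\Lambda\ge k-(k-1)/c$.
\end{prop}

\begin{proof}
Let $L$ satisfy \eqref{eq:lcbL} for all $i$. View an element of $\Gamma\otimes\F_p^t$ as a $c$-tuple of polynomial row vectors of length $t$. For each $i\in[k]$ and each unit vector of $\F_p^t$, condition \eqref{eq:lcbL} gives an element
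\[
(X_{i,1}\boldsymbol u,\dots,X_{i,c}\boldsymbol u)\in L
\]
such that $\boldsymbol u(\theta)$ is that unit vector. For fixed $i$, these $\boldsymbol u$ are the rows of a $t\times t$ polynomial matrix $\boldsymbol U_i$ with $\boldsymbol U_i(\theta)=\boldsymbol I_t$. In particular, $\boldsymbol U_i$ is invertible over the field $\F_p(X)$ of rational functions.

We have chosen $kt$ elements of $L$. The $\F_p$-linear relations among them form a space of dimension $s\ge kt-\dim L$. It suffices to prove $cs\le(k-1)t$, and we may assume $s>0$. Write a basis of the relations as the rows of a matrix $[\boldsymbol N_1|\cdots|\boldsymbol N_k]$ of rank $s$, with $\boldsymbol N_i\in\F_p^{s\times t}$. Then
\begin{equation}\label{eq:rel}
\sum_{i\in[k]}X_{i,j}\boldsymbol N_i\boldsymbol U_i=\boldsymbol 0,\qquad j\in[c].
\end{equation}
Let $\boldsymbol M$ be the $cs\times kt$ matrix with block $X_{i,j}\boldsymbol N_i$ in position $(j,i)$. Let $\boldsymbol U$ be the $kt\times t$ matrix obtained by stacking the $\boldsymbol U_i$. Equation \eqref{eq:rel} says that $\boldsymbol M\boldsymbol U=\boldsymbol 0$. Over $\F_p(X)$, the matrix $\boldsymbol U$ has rank $t$, so
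\begin{equation}\label{eq:rankM}
\operatorname{rank}\boldsymbol M\le(k-1)t .
\end{equation}

Now let $\partial$ be the formal derivative with respect to $X_{i,j}$. Differentiating $\boldsymbol M\boldsymbol U=\boldsymbol 0$ gives
\[
(\partial\boldsymbol M)\boldsymbol U=-\boldsymbol M(\partial\boldsymbol U).
\]
The matrices $\boldsymbol N_1,\dots,\boldsymbol N_k$ are constant, so the left side has $\boldsymbol N_i\boldsymbol U_i$ in block $j$ and zeros elsewhere. Since $\boldsymbol U_i$ is invertible, the column space of $\boldsymbol M$ contains every column of $\boldsymbol N_i$ placed in block $j$. This holds for all $i$ and $j$, and $[\boldsymbol N_1|\cdots|\boldsymbol N_k]$ has rank $s$. Therefore $\operatorname{rank}\boldsymbol M=cs$, and \eqref{eq:rankM} completes the proof.
\end{proof}

The use of polynomial matrices and derivatives here is in the spirit of the Wronskian method for subspace designs \cite{GK}.

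\begin{prop}\label{prop:round}
We have
\[
\beta_\Lambda\le d\log_p(4cQ)\le c\Big(1+\frac1\ell\Big)^{\nu}\Big(1+\frac{\log 4c}{\log Q}\Big).
\]
\end{prop}

\begin{proof}
First let $t=1$. As a basis of $\Gamma$, take the $d$ tuples with a monomial in one position and zeros elsewhere. Put $B=Q^{e-1}/c$. For each basis vector $v$, the server represents $\omega(v)$ by an integer in $[0,p)$ and sends $\lfloor\omega(v)/B\rfloor$. This number takes at most $4cQ$ values.

Suppose that $\omega$ and $\omega'$ have the same codeword and agree on $K_i$, and put $\Delta=\omega-\omega'$. On each basis vector, $\Delta$ has an integer representative of absolute value less than $B$. The vector $\mu_lf_i$ is a sum of $c$ basis vectors. So $\Delta(\mu_lf_i)$ has an integer representative $z_l$ with
\begin{equation}\label{eq:small}
|z_l|<Q^{e-1},\qquad 0\le l<e .
\end{equation}
For $l<e-1$, we have $(\mu_{l+1}-Q\mu_l)f_i\in K_i$, and hence $z_{l+1}\equiv Qz_l\pmod p$. Since $|z_{l+1}-Qz_l|<2Q^e<p$, this congruence is an equality. Thus $z_{e-1}=Q^{e-1}z_0$, and \eqref{eq:small} forces $z_0=0$. So $\omega(f_i)=\omega'(f_i)$, which means that user $i$ can decode.

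For general $t$, apply this code to each coordinate of $\F_p^t$ and write the result with $\lceil td\log_p(4cQ)\rceil$ symbols. Letting $t\to\infty$ gives the first inequality. The second follows from $\log p>e\log Q$.
\end{proof}

\section{The Index Coding Instance $\I$}\label{sec:uic}
In this section we convert $\Lambda$ into a UIC instance. The messages of an index coding instance are independent, so the linear structure of $\Gamma$ has to be imposed by additional users.

Put $R=p^{2d}+p^d$, and enlarge $\Gamma$ by $2R$ new basis vectors:
\[
\widehat\Gamma=\Gamma\oplus\langle a_1,b_1,\dots,a_R,b_R\rangle .
\]
Let $D=d+2R$ and $m=p^D$. We first define a GIC instance $\J$ with one message $x_v$ for each $v\in\widehat\Gamma$. It has three types of users.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item One user requests $x_0$ and knows nothing.
\item For all $u,v\in\widehat\Gamma$, possibly equal, and all $w\in\langle u,v\rangle\setminus\{u,v\}$, one user requests $x_w$ and knows $x_u,x_v$.
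\item For each $i\in[k]$, one user requests $x_{f_i}$ and knows $x_{K_i}$.
\end{enumerate}
Let $n$ be the number of users of $\J$, let $A_j$ be the side information set of user $j$, and let $J_v$ be the set of users requesting $x_v$. Every $J_v$ is nonempty.

The UIC instance $\I$ has $m+n$ messages: the $x_v$, and a new message $z_j$ for each user $j$ of $\J$.
\begin{itemize}[leftmargin=*]
\item The user requesting $x_v$ knows $z_{J_v}$.
\item For $j\in J_v$, the user requesting $z_j$ knows $x_{A_j}$ and $z_{J_v\setminus\{j\}}$.
\end{itemize}
This last step is a variant of the groupcast-to-unicast constructions in \cite{DZ,MCJ}, arranged so that all messages have the same length. Put $\rho=2m-D$.

\begin{thm}\label{thm:constr}
Let $2\le c\le k-2$ and $\varepsilon>0$. For large enough $\ell$ and $Q$, the UIC instance $\I$ and the prime $p$ satisfy
\[
\rho+c\le\beta_\I\le\beta^{(k)}_{\I,p}\le\rho+c+\varepsilon,
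\]
whereas, for every prime power $q$,
\[
\lambda_{\I,q}\ge\rho+k-\frac{k-1}{c}.
\]
\end{thm}

The theorem follows from Theorem \ref{thm:lcb}, Proposition \ref{prop:mais} and the next three propositions.

\begin{prop}\label{prop:code}
$\beta^{(k)}_{\I,p}\le\rho+\beta_\Lambda$.
\end{prop}

\begin{proof}
Take a $(t,r)$ code for $\Lambda$, and fix a basis of $\widehat\Gamma$. Let $\omega:\widehat\Gamma\to\F_p^t$ be the linear map with $\omega(v)=x_v$ for each basis vector $v$. The server sends
\begin{itemize}[leftmargin=*]
\item $y_v=x_v-\omega(v)$ for the $m-D$ vectors $v$ outside the basis,
\item $y'_v=x_v-\sum_{j\in J_v}z_j$ for all $m$ vectors $v$,
\item the codeword of $\omega|_\Gamma$ in the code for $\Lambda$.
\end{itemize}
The total length is $\rho t+r$. The first group lets every user pass linearly between $x_v$ and $\omega(v)$.

The user requesting $x_v$ decodes linearly from $y'_v$. The user requesting $z_j$, $j\in J_v$, also decodes linearly from $y'_v$ once it has $\omega(v)$. If $j$ has type (i) or (ii), then $\omega(v)$ is zero or a linear combination of values that this user knows. If $j$ has type (iii), the user finds $\omega(v)$ with its decoder for $\Lambda$. Only these last $k$ decoders can be nonlinear.
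\end{proof}

\begin{prop}
$\beta_{\mathrm{MAIS}(\I)}\ge\rho+c$.
\end{prop}

\begin{proof}
Since $E_1+\dots+E_c$ is direct, $\widehat\Gamma$ has a basis that contains $f_1,\dots,f_c$ and bases of $K_1,\dots,K_c$. Delete $f_1,\dots,f_c$ from it, and call the rest $B_0$. List the $m-D+c$ vectors outside $B_0$ in three groups: those in $\langle B_0\rangle$, then $f_1,\dots,f_c$, then all others. Sort the first and third groups by increasing number of nonzero coordinates.

For each listed $v$, some user $j(v)\in J_v$ knows only messages indexed by $B_0$ or by earlier vectors. For $v=0$, take type (i). For $v=f_i$, $i\in[c]$, take type (iii). Any other $v$ is a multiple of a basis vector or a sum of two vectors with strictly smaller supports, so type (ii) applies.

In $\I$, take first the messages $x_v$, $v\in B_0$, and then $z_{j(v)},x_v$ for each listed $v$ in turn. None of the corresponding users knows a later message. This acyclic set has size $m+(m-D+c)=\rho+c$.
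\end{proof}

\begin{prop}\label{prop:rigid}
$\lambda_{\I,q}\ge\rho+\lambda_\Lambda$ for every prime power $q$.
\end{prop}

\begin{proof}
Let $W\subseteq(\F^t)^{m+n}$ be admissible for $\I$. After extending the field, we may assume $|\F|\ge n$. By \eqref{eq:kernel}, it is enough to prove
\begin{equation}\label{eq:goal}
\dim W\le(n-m+D-\lambda_\Lambda)t .
\end{equation}

\step{1} We pass from $\I$ to $\J$. Let $j\in J_v$. On $W$, the message $x_v$ is a function of $z_{J_v}$, and $z_j$ is a function of $(x_{A_j},z_{J_v\setminus\{j\}})$. Hence
\begin{align*}
h(x_v|x_{A_j})+h(z_{J_v}|x_v,x_{A_j})&=h(z_{J_v}|x_{A_j})\\
&\le(|J_v|-1)t .
\end{align*}
Put $\pi_v=\max_{j\in J_v}h(x_v|x_{A_j})$ and $x=x_{\widehat\Gamma}$. It follows that $h(z_{J_v}|x)\le(|J_v|-1)t-\pi_v$. Summing over $v$ gives
\[
\dim W\le h(x)+(n-m)t-\sum_v\pi_v .
\]
For each $v$, apply Lemma \ref{lem:restrict} on the space $x(W)$ to the maps $x_v$ and $x_{A_j}$, $j\in J_v$. The intersection $W_1$ of the resulting subspaces is admissible for $\J$ and has codimension at most $\sum_v\pi_v$ in $x(W)$. Thus
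\begin{equation}\label{eq:W1}
\dim W\le\dim W_1+(n-m)t .
\end{equation}
From now on, ranks are computed on $W_1$.

\step{2} We select one pair of the new basis vectors. Among the pairs $(a_s,b_s)$, let $(a,b)$ be one that minimizes
\[
\delta=2t-h(x_a,x_b|x_\Gamma).
\]
Because of the users of types (i) and (ii), $x_0=0$, and $x_w$ is a function of $(x_u,x_v)$ whenever $w\in\langle u,v\rangle$. So all messages are functions of $x_\Gamma$ and the $R$ pairs $(x_{a_s},x_{b_s})$. Therefore
\begin{equation}\label{eq:frames}
\dim W_1\le h(x_\Gamma)+R(2t-\delta).
\end{equation}

\step{3} We use this pair to define coordinates on the messages $x_v$, $v\in\Gamma$. This is a quantitative form of the classical coordinatization that also underlies the Fano arguments of \cite{DFZ,SSA}.

Put $\sigma_a=x_a$. Since $x_a$ is a linear function of $(x_b,x_{a+b})$, there are functions $\sigma_b$ of $x_b$ and $\sigma_{a+b}$ of $x_{a+b}$, with values in $\F^t$, such that
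\begin{equation}\label{eq:sigma}
\sigma_a+\sigma_b=\sigma_{a+b}.
\end{equation}
Let $w\in\{a,b,a+b\}$ and $v\in\Gamma$. Then $\sigma_w$ is a linear function of $(x_{w+v},x_v)$. So there is a function $\xi^w_v$ of $x_v$ such that
\begin{equation}\label{eq:xi}
\sigma_w+\xi^w_v\ \text{ is a function of }x_{w+v}.
\end{equation}
Note that $\xi^w_0=0$. For $u,v\in\Gamma$, put
\[
\zeta_{u,v}=\xi^{a+b}_{u+v}-\xi^a_u-\xi^b_v .
\]
We claim that
\begin{equation}\label{eq:defects}
h(\zeta_{u,v})\le\delta\quad\text{and}\quad h(x_v|\xi^a_v)\le\delta .
\end{equation}

For the first bound, let $\eta=(x_{a+u},x_{b+v})$. The map $\zeta_{u,v}$ is a function of $x_\Gamma$. By \eqref{eq:sigma} and \eqref{eq:xi}, it is also a function of $\eta$, because $\eta$ determines $x_{a+b+u+v}$. Given $x_\Gamma$, the maps $\eta$ and $(x_a,x_b)$ determine each other. Hence
\[
2t-\delta=h(\eta|x_\Gamma)\le h(\eta|\zeta_{u,v})\le2t-h(\zeta_{u,v}).
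\]
For the second bound, \eqref{eq:xi} shows that $(x_{a+v},\xi^a_v)$ determines $x_a$, and hence also $x_v$. Since $h(x_a|x_\Gamma)\ge t-\delta$, we get
\[
t+h(\xi^a_v)\ge h(x_v,x_a)\ge h(x_v)+t-\delta .
\]
As $\xi^a_v$ is a function of $x_v$, this proves \eqref{eq:defects}.

\step{4} We remove these defects. All maps in \eqref{eq:defects} are functions of $x_\Gamma$, so we regard them as maps on $x_\Gamma(W_1)$. Intersect the $p^{2d}$ kernels of the $\zeta_{u,v}$ with the $p^d$ subspaces that Lemma \ref{lem:restrict} gives for the pairs $x_v,\xi^a_v$. On the resulting space $W_2$, every $\zeta_{u,v}$ vanishes, and $x_v$ and $\xi^a_v$ determine each other. Its codimension is at most $R\delta$, so \eqref{eq:frames} gives
\begin{equation}\label{eq:W2}
\dim W_1\le\dim W_2+2Rt .
\end{equation}
The term in $\delta$ has cancelled, which is the reason for using $R$ pairs.

\step{5} We obtain a linear code for $\Lambda$. Setting $v=0$ and then $u=0$ in $\zeta_{u,v}=0$ shows that $\xi^a_v=\xi^{a+b}_v=\xi^b_v$ on $W_2$ for all $v$. So each point of $W_2$ defines an additive map $\omega:\Gamma\to\F^t$ by $\omega(v)=\xi^a_v$. At that point, $\omega(v)=0$ if and only if $x_v=0$. In particular, the linear map that sends a point to its $\omega$ is injective.

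If the characteristic of $\F$ is not $p$, every such $\omega$ is zero. Then $W_2=0$, and $\lambda_\Lambda\le d$ holds trivially. If the characteristic is $p$, these maps $\omega$ are $\F_p$-linear, and they form a space that satisfies \eqref{eq:lcbW} because of the users of type (iii). In both cases,
\[
\dim W_2\le(d-\lambda_\Lambda)t .
\]
Together with \eqref{eq:W1} and \eqref{eq:W2}, this proves \eqref{eq:goal}.
\end{proof}

\begin{rem}
Long messages are needed only to avoid rounding. For large $\ell$ and $Q$, the choice $t=1$ in Propositions \ref{prop:round} and \ref{prop:code} gives a scalar code of length at most $\rho+c+1$. So scalar codes can already save more than $k-2\sqrt k-1$ transmissions over all vector linear codes.
\end{rem}

\section{The Upper Bound on the Saving}\label{sec:conv}
\begin{thm}\label{thm:conv}
For every UIC or GIC instance $\I$, every prime power $q$ and every $k\ge1$,
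\[
\lambda_{\I,q}\le\beta^{(k)}_{\I,q}+k+3-\lfloor2\sqrt{k+3}\rfloor .
\]
If $k\le3$, then $\lambda_{\I,q}\le\beta^{(k)}_{\I,q}$.
\end{thm}

The first claim follows from Propositions \ref{prop:reduce} and \ref{prop:pack} below, by taking the infimum over codes. The second follows in the same way from Propositions \ref{prop:reduce} and \ref{prop:YJ}. In this section, $\I$ and $\Lambda$ are arbitrary instances.

\begin{prop}\label{prop:reduce}
Suppose that $\I$ has a $(t,r)$ code over $\F_q$ with at most $k$ nonlinear decoders. Then there is a $k$-user LCB instance $\Lambda$ over $\F_q$, with all demands at most $t$, such that
\[
t\lambda_{\I,q}-r\le\lambda_\Lambda-\beta_\Lambda .
\]
\end{prop}

\begin{proof}
If user $j$ decodes linearly, there is a matrix $\boldsymbol T_j$ such that the codeword determines $x_{v(j)}-\boldsymbol T_jx_{A_j}$. Let $V\subseteq\F_q^{mt}$ be the common kernel of these linear maps, and let $r_0$ be its codimension. Different cosets of $V$ use disjoint sets of codewords, so some coset $x^*+V$ uses at most $q^{r-r_0}$ of them.

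Let $\Gamma$ be the dual space of $V$, so that data of block length one are vectors of $V$. For each remaining user $j$, let $K_j$ be spanned by the coordinates of $x_{A_j}$ on $V$. Let $E_j$ be spanned by these and the coordinates of $x_{v(j)}$. Add users with zero demand if there are fewer than $k$. Encoding $x\in V$ by $\phi(x^*+x)$ shows that $\beta_\Lambda\le r-r_0$.

Now let $W\subseteq V^\tau$ be the kernel of a linear $(\tau,r')$ code for $\Lambda$. View it as a space of message vectors of length $t\tau$. It is admissible for $\I$: the linearly decoding users are satisfied by the definition of $V$, and the others by \eqref{eq:lcbW}. Its codimension is at most $r_0\tau+r'$. Hence $t\lambda_{\I,q}\le r_0+\lambda_\Lambda$, and the claim follows.
\end{proof}

\begin{prop}\label{prop:pack}
Let $N=\lfloor2\sqrt{k+3}\rfloor-3$. Every $k$-user LCB instance over $\F_q$ with all demands at most $t$ satisfies
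\[
\lambda_\Lambda\le\beta_\Lambda+(k-N)t .
\]
\end{prop}

\begin{proof}
We have $1\le N\le k$. The inequality $(N+3)^2\le4(k+3)$ can be rewritten as
\begin{equation}\label{eq:N}
(N+1)^2\le4(k-N+1).
\end{equation}
Serving the users separately costs $\sum_id_i$. We must improve on this by
\[
G=\sum_{i\in[k]}d_i-(k-N)t-\beta_\Lambda,
\]
and we may assume $G>0$. Each saved transmission will come from a relation $\sum_{i\in T}\gamma_i=0$ with $\gamma_i\in E_i$, much as a cycle saves one transmission in a UIC instance. For $T\subseteq[k]$, write $E_T=\sum_{i\in T}E_i$. For $i\in T$, let $P_i(T)$ be the image of $E_i\cap E_{T\setminus\{i\}}$ in $E_i/K_i$. This is the set of values that $\gamma_i$ takes, modulo $K_i$, in relations on $T$.

\step{1} We show that any set $S$ of $N$ users carries many relations. Put $S_N=S$. For $j=N,\dots,1$, choose $i_j\in S_j$ that minimizes $\dim P_i(S_j)$. Call the minimum $\kappa_j$, and put $S_{j-1}=S_j\setminus\{i_j\}$.

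Take any $(\tau,r)$ code for $\Lambda$, with uniform data $\omega$ and codeword $Y$. Measure the entropy $H$ in units of $\tau$ field symbols, and let a subspace stand for the restriction of $\omega$ to it. Put $i=i_j$ and $Z=E_{S_{j-1}}$. Since user $i$ can decode,
\begin{align*}
H(Y|Z)&\ge H(Y|Z+K_i)\\
&=H(E_i|Z+K_i)+H(Y|Z+E_i)\\
&=d_i-\kappa_j+H(Y|E_{S_j}).
\end{align*}
The last line uses $E_i\cap(Z+K_i)=(E_i\cap Z)+K_i$. Summing over $j$ gives $r/\tau\ge\sum_{i\in S}d_i-\sum_j\kappa_j$. This holds for every code, and the users outside $S$ have total demand at most $(k-N)t$. Hence
\begin{equation}\label{eq:kappa}
\sum_{j\in[N]}\kappa_j\ge\sum_{i\in S}d_i-\beta_\Lambda\ge G .
\end{equation}

\step{2} We choose small supports for these relations. Let $\kappa=\max_j\kappa_j\ge1$. For $l\in[\kappa]$, let $T_l$ be the smallest $S_j$ with $\kappa_j\ge l$. Then $T_1\subseteq\dots\subseteq T_\kappa$, and $\dim P_i(T_l)\ge l$ for all $i\in T_l$. We call this sequence the \emph{chain} of $S$. Its \emph{load} on user $i$ is
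\[
\alpha_i=\frac{|\{l:\ i\in T_l\}|}{\kappa}.
\]
The chain has two properties. First, every subset $C$ of $\{l:i\in T_l\}$ satisfies
\begin{equation}\label{eq:load}
|C|\le\alpha_i\dim\sum_{l\in C}P_i(T_l).
\end{equation}
Indeed, user $i$ belongs to exactly the last $\alpha_i\kappa$ sets of the chain. So, if $C$ is nonempty with largest element $l$, then $|C|\le l-(1-\alpha_i)\kappa\le\alpha_il$, while $\dim P_i(T_l)\ge l$.

Second, at most $N+1-|T_l|$ indices $j$ have $\kappa_j\ge l$. By \eqref{eq:kappa},
\[
G\le\sum_{l\in[\kappa]}(N+1-|T_l|)=\kappa\Big(N+1-\sum_i\alpha_i\Big).
\]
With the inequality of arithmetic and geometric means, this gives
\begin{equation}\label{eq:eff}
\sum_i\alpha_i\le N+1-\frac G\kappa\le\frac{(N+1)^2}{4G}\,\kappa .
\end{equation}

\step{3} We pack chains. Give each user a budget of $1$. While at least $N$ users have a positive budget, let $S$ consist of $N$ of them and take its chain. Give the chain the largest weight $w$ such that no $w\alpha_i$ exceeds the remaining budget of user $i$, and subtract these amounts. Each round exhausts a budget, so the process ends, and all weights are rational. At the end, at least $k-N+1$ budgets are exhausted. Summing over the chosen chains and using \eqref{eq:eff}, we obtain
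\[
k-N+1\le\sum_{\text{chains}}w\sum_i\alpha_i\le\frac{(N+1)^2}{4G}\sum_{\text{chains}}w\kappa .
\]
By \eqref{eq:N}, it follows that $\sum w\kappa\ge G$.

Let $\tau$ be a common denominator of the weights. Form a list $T^1,\dots,T^M$ containing $\tau w$ copies of each term of each chosen chain. Then $M\ge\tau G$.

Fix a user $i$ and a set $C\subseteq\{s:i\in T^s\}$, and put $P=\sum_{s\in C}P_i(T^s)$. By \eqref{eq:load}, each chain contributes at most $\tau w\alpha_i\dim P$ elements to $C$. The budget of user $i$ was respected, so
\begin{equation}\label{eq:hall}
|C|\le\tau\dim P=\dim\sum_{s\in C}P_i(T^s)\otimes\F_q^\tau .
\end{equation}

\step{4} We build the code over an extension $\F$ of $\F_q$. For each $s\in[M]$, choose a relation
\begin{equation}\label{eq:relations}
\sum_{i\in T^s}\gamma^s_i=0,\qquad\gamma^s_i\in E_i\otimes\F^\tau .
\end{equation}
The possible choices form a vector space defined over $\F_q$. For each $i$, we want the vectors $\gamma^s_i$ with $i\in T^s$ to be independent modulo $K_i\otimes\F^\tau$. By \eqref{eq:hall} and Lemma \ref{lem:rado}, this can be achieved for any one user over $\F_q$. So each user has a minor that is a nonzero polynomial in the choice and whose nonvanishing gives independence. If $\F$ is large enough, some choice makes the product of these $k$ polynomials nonzero. Fix such a choice.

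For each $i$, extend the vectors $\gamma^s_i$ to $\tau d_i$ vectors that form a basis of $E_i\otimes\F^\tau$ modulo $K_i\otimes\F^\tau$. Let $L$ be the span of all these $\tau\sum_id_i$ vectors. It satisfies \eqref{eq:lcbL}. The $M$ relations \eqref{eq:relations} involve disjoint nonempty subfamilies of the spanning family, so
\[
\dim L\le\tau\sum_id_i-M\le\tau\Big(\sum_id_i-G\Big).
\]
Therefore $\lambda_\Lambda\le\sum_id_i-G=\beta_\Lambda+(k-N)t$.
\end{proof}

\section{Concluding Remarks}
We measured the nonlinearity of an index code by the number $k$ of users who decode nonlinearly. When the instance and the field may be chosen freely, the largest saving over linear coding is $k-2\sqrt k+O(1)$, and it first becomes positive at $k=4$. The extremal codes are simple: apart from linear operations, the server only rounds some field elements and writes down the results.

Two questions remain. The first is the exact value of $g(k)$, which our bounds locate only to within four. The second concerns a fixed field. Theorem \ref{thm:conv} holds over every field, but our construction needs a large prime and far more users than the instance of \cite{SSA}. We do not determine the largest saving when the linear decoders must be binary.

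\begin{thebibliography}{99}
\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{LS} E. Lubetzky and U. Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.
\bibitem{DFZ} R. Dougherty, C. Freiling, and K. Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 8, 2005.
\bibitem{RSG} S. El Rouayheb, A. Sprintson, and C. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.
\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011.
\bibitem{MCJ} H. Maleki, V. R. Cadambe, and S. A. Jafar, ``Index coding: An interference alignment perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 9, 2014.
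\bibitem{SSA} A. Sharififar, P. Sadeghi, and N. Aboutorab, ``Broadcast rate requires nonlinear coding in a unicast index coding instance of size 36,'' arXiv:2102.01526, 2021.
\bibitem{SSA3} A. Sharififar, P. Sadeghi, and N. Aboutorab, ``On the optimality of linear index coding over the fields with characteristic three,'' arXiv:2201.10057, 2022.
\bibitem{Und} ``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918, 2026.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\bibitem{SJ} H. Sun and S. A. Jafar, ``On the capacity of computation broadcast,'' arXiv:1903.07597, 2019.
\bibitem{YJ3} Y. Yao and S. A. Jafar, ``The capacity of 3 user linear computation broadcast,'' arXiv:2206.10049, 2022.
\bibitem{YJK} Y. Yao and S. A. Jafar, ``On the generic capacity of $K$-user symmetric linear computation broadcast,'' arXiv:2209.07602, 2022.
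\bibitem{CJ} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 8, 2008.
\bibitem{MOMK} A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 8, 2014.
\bibitem{Rado} R. Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.}, vol. 13, 1942.
\bibitem{GK} V. Guruswami and S. Kopparty, ``Explicit subspace designs,'' \emph{Combinatorica}, vol. 36, 2016.
\bibitem{DZ} R. Dougherty and K. Zeger, ``Nonreversibility and equivalent constructions of multiple-unicast networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 11, 2006.
\end{thebibliography}

\end{document}
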